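\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{The linearization problem of the quadratic shortest path problem on planar and bounded-genus digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the polynomial-time solution of the linearization problem for the quadratic shortest path problem from acyclic digraphs to all digraphs whose strongly connected components are planar.
More generally, each component may have bounded genus after the deletion of a bounded number of vertices, and the cost may be a polynomial of any fixed degree.
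Our algorithm is deterministic. It constructs a short list of paths, independent of the cost, on which linearizability is decided.
The list also yields a basis of the linearizable costs, and hence the strongest linearization-based bound.
Finally, we prove that on acyclic digraphs this bound always equals the first level RLT bound.
\end{abstract}

\section{Introduction}

The quadratic shortest path problem (QSPP) asks for a simple $s$-$t$ path in a digraph that minimizes a quadratic function of its arcs. It is NP-hard, see \cite{rostami}. An instance is linearizable if there are linear arc costs that give every $s$-$t$ path its quadratic cost. The linearization problem is to decide whether such arc costs exist, and to find them.

Linearization problems have been solved for several families of feasible sets. Kabadi and Punnen \cite{kabadi} treat the quadratic assignment problem, and Punnen, Walter and Woods \cite{pww} the quadratic traveling salesman problem. For the QSPP, Hu and Sotirov first settled directed grids \cite{hs18} and then all directed acyclic graphs (DAGs) \cite{hs}. On a DAG with $n$ vertices and $m$ arcs, their algorithm runs in ${\mathcal O}(nm^3)$ time. They also compute a spanning set of the linearizable matrices, which is the input of their strongest linearization-based bound $v_{LBB^*}$. \c{C}ela, Klinz, Lendl, Woeginger and Wulf \cite{cela25} reduce the running time to ${\mathcal O}(m^2)$, and handle costs of degree $d$ on DAGs in ${\mathcal O}(d^2m^d)$ time. For fixed $d$ this is linear in the size of a dense input.

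Much less is known when directed cycles are present. The algorithms above rely on the fact that in a DAG any path into a vertex can be followed by any path out of it. With cycles the two paths may collide, and \c{C}ela, Klinz, Lendl, Orlin, Woeginger and Wulf \cite{cela21} prove that the linearization problem is coNP-complete on general digraphs. To the best of our knowledge, no polynomial-time algorithm was known for planar digraphs.

In this paper, we solve the linearization problem in deterministic polynomial time on every digraph whose strongly connected components are planar. This class contains all DAGs and all planar digraphs. The result holds for costs of any fixed degree, and for components that have bounded genus after a bounded number of vertices is deleted. The exponent of the running time is large, so on DAGs the algorithm of \cite{cela25} remains faster. We also compute a basis of the linearizable costs on our class, and therefore $v_{LBB^*}$. Hu and Sotirov found numerically that this bound equals the first level reformulation linearization technique (RLT) bound on the DAGs they tested. We prove that the two bounds agree on every DAG.

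Our method builds on several earlier ideas. Schrijver \cite{schrijver94,schrijver12} finds a fixed number of disjoint directed paths in the plane, or on a fixed orientable surface, by enumerating topological types and assigning group elements to the faces. Our potentials and their description by clauses are a variant of his construction. Nedev \cite{nedev} uses minimal pairs of parallel paths to find an even path in a planar digraph, and our minimal bigons play a similar role. Lowering the degree by subtracting the costs of two routes is used for DAGs in \cite{cela25}. The new difficulty is that local reroutings do not connect all systems of disjoint paths of one topological type, because paths can block each other cyclically. We show that every such obstruction lies along a non-contractible curve, and that only a bounded number of them matter for a cost of fixed degree.

\medskip
The remaining sections are arranged as follows. Sections \ref{sec:spp} and \ref{sec:test} introduce the problem and reduce it to the construction of test sets. Section \ref{sec:surface} studies disjoint paths on a surface. Section \ref{sec:main} contains the algorithm and the main theorem. Section \ref{sec:lbb} deals with the bound $v_{LBB^*}$, and Section \ref{sec:concl} lists some open questions.

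\section{Shortest path problems of order $d$}\label{sec:spp}

This section fixes the notation and the class of digraphs.

Let $G=(V,A)$ be a digraph with $n$ vertices and $m$ arcs. Parallel arcs are allowed and loops are not. Paths are directed and simple, and may consist of one vertex. We identify a set of arcs with its characteristic vector. For distinct vertices $s$ and $t$, let $\mathcal P\subseteq\{0,1\}^m$ be the set of $s$-$t$ paths. A \emph{cost of order $d$} is a polynomial $q$ of degree at most $d$ in the variables $x_e$, $e\in A$. As an input, it is given by its rational coefficients. The shortest path problem of order $d$ is
\[
\min\{q(x)\;|\;x\in\mathcal P\},
\]
and the QSPP is the case $q(x)=x^\T Qx$.

The genus of a digraph is the orientable genus of its underlying undirected graph.

\begin{definition}
A digraph belongs to $\mathcal G(g,h)$ if each of its strongly connected components has a set of at most $h$ vertices whose deletion leaves a digraph of genus at most $g$.
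\end{definition}

There is no restriction on the arcs between different components. Thus $\mathcal G(0,0)$ already contains every DAG and every planar digraph.

\section{The linearization problem and test sets}\label{sec:test}

A vector $c\in\R^m$ is a \emph{linearization vector} of $q$ if $q(x)=c^\T x$ for all $x\in\mathcal P$, and $q$ is \emph{linearizable} if it has one. Some authors require $c\ge0$ in addition, see \cite{cela25}. Our results cover both conventions.

For $d\geq 1$, the condition says that the polynomial $q(x)-c^\T x$ of degree at most $d$ vanishes on $\mathcal P$. This suggests the following notion.

\begin{definition}
A subset $U$ of a finite set $K\subseteq\R^m$ is a \emph{$d$-test set} for $K$ if every polynomial of degree at most $d$ that vanishes on $U$ vanishes on $K$.
\end{definition}

We give the zero polynomial degree $-1$, so the empty set is always a $(-1)$-test set. Test sets can be combined and then shortened, much as bases are propagated in the identity test of Raz and Shpilka \cite{raz}.

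\begin{lemma}\label{lem:ops}
Let $U_1$ and $U_2$ be $d$-test sets for $K_1,K_2\subseteq\{0,1\}^m$, where $d\ge0$ is fixed.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $U_1\cup U_2$ is a $d$-test set for $K_1\cup K_2$.
\item $U_1+U_2$ is a $d$-test set for $K_1+K_2=\{x+y\;|\;x\in K_1,\ y\in K_2\}$.
\item A $d$-test set for $K_1$ of size at most $\binom{m+d}{d}$ can be selected from $U_1$ in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), let $q$ vanish on $U_1+U_2$. For $y\in U_2$, the polynomial $q(\cdot+y)$ vanishes on $U_1$ and hence on $K_1$. So for $x\in K_1$, the polynomial $q(x+\cdot)$ vanishes on $U_2$ and hence on $K_2$. For (c), map each point of $U_1$ to the vector of its monomials of degree at most $d$, and select a basis among these vectors.
\end{proof}

\section{Disjoint paths on a surface}\label{sec:surface}

Our recursion on the degree cuts paths into pieces, so in this section we work with several paths at once. Fix $d,g\ge0$ and $k\ge1$. Let $G$ have genus at most $g$, and let $(s_1,t_1),\ldots,(s_k,t_k)$ be pairs of vertices, called \emph{terminals}. A \emph{linkage} is a union of vertex-disjoint paths $P_1,\ldots,P_k$, where $P_i$ runs from $s_i$ to $t_i$. We assume that:
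\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the terminals are distinct, and each is incident with exactly one arc, whose other end is not a terminal;
\item $G$ is weakly connected;
\item $G$ is embedded in a closed oriented surface of genus $g'\le g$, and every face is an open disc.
\end{enumerate}
To obtain (i), attach a new pendant terminal to each old one. To obtain (ii), add a vertex with one outgoing arc to a non-terminal vertex of each weak component. Each new arc lies in all linkages or in none, so test sets carry over. The genus does not change, since it is additive over blocks \cite{mt}. An embedding as in (iii) can then be found in polynomial time \cite{mohar}.

Let $\Sigma$ be the surface with the terminals removed. We use the following standard facts, see \cite{epstein,fm}.
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item A contractible simple closed curve in $\Sigma$ bounds a closed disc in $\Sigma$.
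\item The universal cover of $\Sigma$ is a plane. Every lift of a non-contractible simple closed curve, or of a simple curve between two terminals, is a line that splits this plane into two sides.
\item Pairwise disjoint non-contractible simple closed curves in $\Sigma$ fall into at most $3g+4k$ classes, such that the curves of one class are parallel copies of the core of an annulus in $\Sigma$.
\end{enumerate}

Section \ref{sec:exch} treats local reroutings. Sections \ref{sec:pot} and \ref{sec:formulas} encode linkages by Boolean formulas. Section \ref{sec:atoms} shows how to find a linkage of non-zero cost when no local rerouting changes the cost.

\subsection{The exchanges}\label{sec:exch}

Call two paths $L$ and $R$ from $a$ to $b\ne a$ \emph{parallel} if they have no common arc and no common inner vertex.

\begin{definition}
A \emph{bigon} is a pair $(L,R)$ of parallel $a$-$b$ paths whose union bounds a closed disc $\Delta\subseteq\Sigma$. It is \emph{minimal} if $L$ and $R$ are the only $a$-$b$ paths in $\Delta$.
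\end{definition}

Choose a vertex $b$, the first arc $e$ of some path ending in $b$, and one of the two senses of rotation. These data define a \emph{greedy path}. Start with $e$. While the current end $v$ is not $b$, scan the arcs around $v$ in the chosen sense, beginning at the arc by which $v$ was entered. Append the first arc that gives an initial part of a path ending in $b$. Each such test is a reachability question.

An \emph{exchange} is a pair of parallel greedy paths. There are at most $2mn$ greedy paths, so all exchanges can be listed in polynomial time. By (i), an exchange contains no terminal.

\begin{lemma}\label{lem:greedy}
Every minimal bigon is an exchange.
\end{lemma}
\begin{proof}
The disc $\Delta$ lies on one side of $L$. Choose the sense of rotation in which, at each inner vertex $v$ of $L$, the arcs scanned between the entering and the leaving arc of $L$ are those inside $\Delta$. Suppose that an $a$-$b$ path follows $L$ up to $v$ and then uses one of these arcs. Follow it until it first returns to $L\cup R$, and continue along $L$ or $R$ to $b$. This gives a third $a$-$b$ path in $\Delta$, which is impossible. Hence $L$ is greedy. The same argument applies to $R$.
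\end{proof}

We call $q$ \emph{exchange invariant} if $q(y+L)=q(y+R)$ whenever $(L,R)$ is an exchange and both $y+L$ and $y+R$ are linkages.

\begin{lemma}\label{lem:bigon}
Let $q$ be exchange invariant, and let $x$ and $x'$ be linkages with paths $P_i$ and $P_i'$. Suppose that the subgraphs $P_i\cup P'_i$ are pairwise vertex-disjoint, and that all their undirected cycles are contractible in $\Sigma$. Then $q(x)=q(x')$.
\end{lemma}
\begin{proof}
A path $P$ can be turned into any path $P'$ with the same ends as follows. Let $a$ be the end of their longest common initial part, and follow $P'$ from $a$ to the next vertex $b$ on $P$. Then $b$ comes after $a$ on $P$. Replace the $a$-$b$ part of $P$ by the parallel $a$-$b$ part of $P'$, and repeat. The common initial part grows in each step, and all intermediate paths lie in the original union $P\cup P'$.

Apply this procedure to each pair $P_i,P'_i$. By (T1), each step replaces one side of a bigon by the other. It therefore suffices to prove $q(y+L)=q(y+R)$ whenever $(L,R)$ is a bigon and both vectors are linkages. We use induction on the number of faces in its disc $\Delta$. For a minimal bigon, Lemma \ref{lem:greedy} applies.

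Otherwise, let $M$ be a third $a$-$b$ path in $\Delta$. Each path of $y$ contains a terminal, which is outside $\Delta$, and meets $L\cup R$ at most in an end $a$ or $b$. Hence $y$ meets $\Delta$ only in $a$ and $b$, and every $a$-$b$ path in $\Delta$ completes $y$ to a linkage. Turn $L$ into $M$, and then $M$ into $R$, by the procedure above. All cycles used lie in $\Delta$. None of them is $L\cup R$, because $M$ contains neither $L$ nor $R$. So they bound discs with fewer faces, and no step changes the cost.
\end{proof}

\subsection{The potentials}\label{sec:pot}

The faces, arcs and non-terminal vertices of $G$ lift to the universal cover of $\Sigma$. Let $\Gamma$ be the group of deck transformations. A face incident with a terminal is a \emph{terminal face}.

Fix a linkage $\bar x$. By (T2), the lifts of its paths are disjoint separating lines, and so they define a tree $T$. The \emph{nodes} of $T$ are the regions into which the lines cut the plane. The \emph{edges} of $T$ are the lines, each directed from the region on its left to the region on its right. An edge has \emph{color} $i$ if it is a lift of the $i$th path. The group $\Gamma$ acts on $T$ and preserves directions and colors. Only the identity fixes an edge, because each line projects injectively to $\Sigma$.

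A \emph{potential} is a map $p$ from lifted faces to nodes such that $p(\gamma u)=\gamma p(u)$ for all $\gamma\in\Gamma$. For example, $\bar p$ maps each lifted face to the region containing it.

\begin{definition}
A potential $p$ is \emph{feasible} if the following hold.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item If a lifted arc has $u$ on its left and $u'$ on its right, then $p(u)=p(u')$ or there is an edge from $p(u)$ to $p(u')$. In the second case the lifted arc \emph{carries} this edge.
\item If $u$ and $u'$ share a lifted vertex, then $p(u)$ and $p(u')$ are equal or adjacent.
\item $p=\bar p$ on the lifts of terminal faces.
\end{enumerate}
\end{definition}

Since $T$ has no triangle, a feasible $p$ takes at most two values around a lifted vertex. If it takes two, we say that the lifted vertex \emph{carries} the edge between them. Let $G(p)$ be the set of arcs whose lifts carry an edge, colored like that edge. The potential $\bar p$ is feasible, and $G(\bar p)=\bar x$.

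Two feasible potentials are \emph{close} if, around each lifted vertex, all values of both potentials are ends of one edge. In particular, each feasible potential is close to itself.

\begin{lemma}\label{lem:pot}
Let $p$ and $p'$ be feasible potentials.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Deleting the arcs of directed cycles from $G(p)$, one cycle at a time until none is left, gives a linkage.
\item If $p$ and $p'$ are close and $q$ is exchange invariant, then $q(x)=q(x')$ for all linkages $x\subseteq G(p)$ and $x'\subseteq G(p')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Around a lifted vertex, $p$ changes back and forth between at most two values. By (P1), the arcs at which it changes all carry the same edge, and they alternately enter and leave the vertex. By (P3), the arcs at the terminals have the same colors as in $\bar x$. Hence the arcs of color $i$ form an $s_i$-$t_i$ flow of value one, and different colors are vertex-disjoint. Deleting a directed cycle preserves this, and an acyclic integral flow of value one is a path.

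(b) The $i$th paths of $x$ and $x'$ have color $i$. By closeness, all lifted arcs of $x\cup x'$ at a lifted vertex carry the same edge, under $p$ or under $p'$. So different colors in $x\cup x'$ are vertex-disjoint. Moreover, the carried edge is constant along a lift of an undirected cycle of $x\cup x'$. The deck transformation given by one turn around the cycle fixes this edge, and is therefore the identity. Thus the cycle is contractible, and Lemma \ref{lem:bigon} applies.
\end{proof}

For exchange invariant $q$, we may now write $q(p)$ for the common cost of the linkages in $G(p)$. Close potentials have the same cost.

\subsection{The formulas}\label{sec:formulas}

For each face $u$, choose a lift $\hat u$ and a finite subtree $D_u$ of $T$ that contains $\bar p(\hat u)$. For a terminal face, let $D_u$ be this single node. A potential is determined by the values $p(\hat u)$, and we consider the feasible potentials with $p(\hat u)\in D_u$ for all $u$.

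Each edge splits $T$ into two \emph{sides}. For every face $u$ and every edge $\varepsilon$ of $D_u$, introduce a Boolean variable that tells on which side of $\varepsilon$ the node $p(\hat u)$ lies. The potentials under consideration are the solutions of a formula with at most two literals per clause, for the following reasons.
\begin{itemize}[itemsep=0pt]
\item The variables of $u$ describe a node of $D_u$ exactly when no two of the chosen sides are disjoint.
\item Condition (P2) forbids $p(u)$ and $p(u')$ to lie in disjoint sides of two distinct edges.
\item Given (P2), condition (P1) forbids $p(u)$ to lie on the head side of an edge while $p(u')$ lies on its tail side.
\end{itemize}
Here each statement that some $p(\gamma\hat u)$ lies on a given side of an edge is a literal or a constant. We call any formula obtained in this way a \emph{formula for $\bar x$}, and identify its solutions with potentials. Note that $\bar p$ is a solution.

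We need to produce such a formula without knowing $\bar x$. Put $N=2g'+2k-1$. A \emph{cut system} consists of $N$ directed curves with ends at terminals, simple and pairwise disjoint in $\Sigma$, whose complement in $\Sigma$ is an open disc. Let $F_N$ be the free group with one generator for each of these curves. The \emph{word} of a curve in $\Sigma$ is the element of $F_N$ obtained by recording a generator at each crossing from left to right, and its inverse at each crossing from right to left. The next lemma uses the counting argument of Birman and Series \cite{bs}.

\begin{lemma}\label{lem:words}
For fixed $N$, one can compute in time polynomial in $\ell$ a set $\Lambda\subseteq F_N$ of words of length at most $\ell$ with the following property. For every cut system, $\Lambda$ contains the word of every simple non-closed curve that crosses the system transversally at most $\ell$ times.
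\end{lemma}
\begin{proof}
We may assume $\ell\ge1$, and we include all words of length at most one. Consider a curve with at least two crossings. Trim it so that it starts at its first crossing and ends at its last, and subdivide the cut system at these two points. Cutting the surface gives a polygon with $2N+4$ sides, glued in pairs. The curve becomes a family of at most $\ell$ disjoint chords. Two chord ends are corners of the polygon, and all other chord ends are inner points of sides.

Suppose that a chord joins two inner points of the same side, and take an innermost such chord. Pushing it across the side keeps the curve simple and cancels two consecutive inverse letters. We may therefore assume that there is no such chord.

The family is then determined, up to isotopy, by the number of chords between each pair of sides or corners. Together with the gluing and the names and directions of the sides, these numbers determine the word, which is read off by tracing the chords. The first and last letters are given by the two corners. There are $(\ell+1)^{{\mathcal O}(N^2)}$ possible sets of data. We trace each one, and keep the word if we obtain a single curve with at most $\ell$ crossings.
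\end{proof}

\begin{proposition}\label{prop:list}
One can compute in polynomial time a list of formulas with at most two literals per clause, each with a polynomial-time map from its solutions to sets of arcs, such that the following holds. For every linkage $\bar x$, some member of the list is a formula for $\bar x$, and its map is $p\mapsto G(p)$.
\end{proposition}
\begin{proof}
We use the tree--cotree decomposition \cite{eppstein} twice. Given a spanning tree of the dual graph, the arcs that it does not cross form a connected spanning subgraph of $G$ with $n-1+2g'$ arcs, whose complement is an open disc. If we choose in this subgraph a spanning forest with exactly one terminal in each component, then $N$ arcs are left over.

First let $\bar x$ be any linkage. It does not separate the surface, so we can take a dual tree that crosses no arc of $\bar x$. Take a forest that contains all arcs of $\bar x$ except the last arc of each path. Extend each leftover arc at both ends through the forest to a terminal. Push the resulting curves slightly apart, keeping the $k$ paths of $\bar x$ in place. This amounts to contracting the forest, and so it gives a cut system. Its first $k$ curves are the paths of $\bar x$, and each of its curves crosses each dual edge at most twice.

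The lifts of the complementary disc are the nodes of the Cayley tree of $F_N$. This identifies $\Gamma$ with $F_N$, acting by left multiplication. The tree $T$ arises from the Cayley tree by contracting the edges of the last $N-k$ generators. In this form, $T$ and the action do not depend on $\bar x$, and we can compute in them with reduced words.

Now take a second dual tree and forest, independent of $\bar x$, and call their $N$ leftover arcs \emph{free}. Let $W_u$ be the path in this dual tree from a root face to the face $u$. Its word $w(u)$ lies in the set $\Lambda$ of Lemma \ref{lem:words} for $\ell=2Nm$. Let $\hat u$ be the end of the lift of $W_u$ that starts in the disc labeled by the identity. Then $\bar p(\hat u)$ is the image of $w(u)$ in $T$. For non-terminal faces we may thus take for $D_u$ the subtree spanned by the image of $\Lambda$, which has polynomial size.

For an arc $e$ with left face $u$ and right face $u'$, let $\beta(e)$ be the word of the closed curve that follows $W_u$, crosses $e$, and returns along $W_{u'}$. The lift of $e$ with $\hat u$ on its left has $\beta(e)\hat u'$ on its right. Going around a vertex, we see that $\beta$ also tells which lifted faces share a lifted vertex. Hence $\beta$ determines (P1) and (P2).

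We have $\beta(e)=1$ if the dual tree crosses $e$. The product of the $\beta(e)^{\pm1}$ around a non-terminal vertex is also $1$. Working from the leaves of the forest to the terminals, we can therefore write every $\beta(e)$ as a product of at most $2N$ values on free arcs and their inverses. The value on a free arc has the form $w\lambda w'^{-1}$, with $w,w'\in\Lambda$ and $\lambda$ of length at most $2N$.

We try all these values for the $N$ free arcs, and all values $w(u)\in\Lambda$ for the at most $2k$ terminal faces. This gives polynomially many choices. For each choice, (P1) and (P2) amount to polynomially many conditions, each on at most two faces. We obtain their clauses by listing the allowed pairs of nodes and keeping all clauses with at most two literals that these pairs satisfy. A solution $p$ is mapped to the set of arcs $e$ with $p(\hat u)\ne\beta(e)p(\hat u')$. The choice that comes from $\bar x$ gives a formula for $\bar x$.
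\end{proof}

\subsection{The atoms}\label{sec:atoms}

Let $p_0$ be a solution of a formula with at most two literals per clause, where a single literal is written twice. Given a set $Z$ of literals, make them true. Whenever one literal of a clause has been made false, make the other true. If no contradiction arises, give the remaining variables their values in $p_0$. The result is a solution, see \cite{eis}, and we denote it by $p_0[Z]$. If a solution $p$ satisfies $Z$, then $p_0[Z]$ is defined, and in each variable it agrees with $p$ or with $p_0$.

For the rest of this section, let $q$ be an exchange invariant cost of order $d$ with $q(\bar x)\ne0$. Let $p_0$ be any solution of a formula for $\bar x$. Among the solutions of non-zero cost, which include $\bar p$, choose $p$ to differ from $p_0$ in as few variables as possible. We will show that $p=p_0[Z]$ for a set $Z$ of bounded size.

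A set of variables in which $p$ and $p_0$ differ is \emph{switchable} if negating these variables in $p$ gives a solution. Consider a clause with no literal that is true in both $p$ and $p_0$. One of its literals is true only in $p$, and the other only in $p_0$. The clause says that if the first is switched, then so is the second. Hence switchable sets are closed under union and intersection.

\begin{definition}
An \emph{atom} is a minimal non-empty switchable set. For an atom $\sigma$, let $Y_\sigma$ be the set of faces that have a variable in $\sigma$, and let $S_\sigma\subseteq\Sigma$ be the union of their closures.
\end{definition}

Distinct atoms are disjoint. Switching moves each value $p(u)$ along the path in $T$ towards $p_0(u)$. If $u\in Y_\sigma$, then $\sigma$ contains the variable of the first edge of this path. So the sets $Y_\sigma$ are also pairwise disjoint.

Each $S_\sigma$ is connected. Otherwise $Y_\sigma$ would split into two non-empty parts without a common vertex. Since (P1) and (P2) relate only faces with a common vertex, one part could be switched alone, contrary to minimality.

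\begin{lemma}\label{lem:ring}
For every atom $\sigma$ there is a simple closed curve $J_\sigma\subseteq S_\sigma$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $J_\sigma$ is non-contractible and meets $G(p)$ only in vertices;
\item the lifted vertices on any one lift of $J_\sigma$ carry pairwise distinct edges under $p$;
\item $J_\sigma\cap S_\tau=\emptyset$ for every atom $\tau\ne\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a lifted face $u$ \emph{moving} if $p(u)\ne p_0(u)$. In that case, let $\varepsilon(u)$ be the first edge on the path from $p(u)$ to $p_0(u)$, let $p^+(u)$ be its other end, and let $H(u)$ be the side of $\varepsilon(u)$ that contains $p^+(u)$. Since $p_0(u)\in H(u)$ and $p_0$ satisfies (P2), two moving faces with a common lifted vertex satisfy
\begin{equation}\label{eq:star}
H(u)\cap H(u')=\emptyset\quad\Longrightarrow\quad\varepsilon(u)=\varepsilon(u').
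\end{equation}
In particular, for such faces $p(u)=p(u')$ implies $p^+(u)=p^+(u')$.

\emph{Links.} We define two kinds of links from a moving face $u$ to another lifted face $u'$. There is a \emph{weak link} across a lifted arc between $u$ and $u'$ if $p(u)=p(u')$ and replacing $p(u)$ by $p^+(u)$ would violate (P1) at this arc. There is a \emph{strong link} through a common lifted vertex if $p(u')\notin\{p(u),p^+(u)\}$.

Suppose that $u$ lies over $Y_\tau$ for some atom $\tau$, and switch $\tau$. The new value of $u$ lies in $H(u)$. For a weak link, (P1) forces the new value of $u'$ into $H(u)$ as well. For a strong link, (P2) forces it into $H(u)\cup\{p(u)\}$. In both cases $u'$ also lies over $Y_\tau$, and
\begin{equation}\label{eq:link}
p^+(u')=p^+(u)\ \text{ for a weak link},\qquad p^+(u')=p(u)\ \text{ for a strong link}.
\end{equation}
Links are invariant under $\Gamma$. They therefore project to a finite digraph on $Y_\sigma$, possibly with loops. Let $Y$ be a strongly connected component of this digraph that no link leaves.

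\emph{Some strong link starts in $Y$.} Suppose not. Let $p'$ equal $p^+$ on the lifts of faces in $Y$, and $p$ elsewhere. Consider a lifted vertex incident with a face $u$ over $Y$. All values of $p$ around it are ends of $\varepsilon(u)$. If $u'$ is another face over $Y$ at this vertex, then $\varepsilon(u')=\varepsilon(u)$. This follows from \eqref{eq:star} if $p(u')=p(u)$, and otherwise both edges join $p(u)$ and $p(u')$. So all values of $p$ and $p'$ around the vertex are ends of one edge, and $p'$ satisfies (P2).

Next consider a lifted arc with sides $u$ and $u'$, where $u$ lies over $Y$. If $u'$ lies over $Y$, then $p'(u)$ and $p'(u')$ are ends of $\varepsilon(u)$, on the same sides of it as $p_0(u)$ and $p_0(u')$. So (P1) is inherited from $p_0$. If $u'$ does not lie over $Y$, there is no link from $u$ to $u'$. Then either $p(u')=p^+(u)$, or $p(u')=p(u)$ and the move of $u$ respects (P1).

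Thus $p'$ is a solution that is close to $p$, and $q(p')=q(p)\ne0$ by Lemma \ref{lem:pot}. But $p'$ differs from $p_0$ in fewer variables than $p$ does, a contradiction.

\emph{The curve.} It follows that some directed cycle of links on $Y_\sigma$ contains a strong link. Take a shortest such cycle. Its faces are distinct. No arc is crossed by two of its weak links, since these two links would form the whole cycle.

Suppose that two of its strong links pass through the same vertex. Lift them to links $u_1\to u_2$ and $u_3\to u_4$ through the same lifted vertex. If $p(u_1)\ne p(u_3)$, then $H(u_1)$ and $H(u_3)$ lie beyond opposite ends of the edge carried by this vertex, contrary to \eqref{eq:star}. Hence $p(u_1)=p(u_3)$ and $p(u_2)=p(u_4)$. Then $u_1\to u_4$ is a strong link, and it shortens the cycle. So no vertex is used twice.

We can now draw the cycle as a simple closed curve $J_\sigma\subseteq S_\sigma$. It runs through the faces of the cycle, across the arcs of the weak links, and through the vertices of the strong links. The arcs it crosses are not in $G(p)$.

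Follow a lift of $J_\sigma$, turn after turn. By \eqref{eq:link}, a weak link changes neither $p$ nor $p^+$. At a strong link, $p$ moves to a neighbor other than $p^+$, and $p^+$ becomes the node just left. So $p$ walks in the tree $T$ without backtracking, and never repeats an edge. The edges it traverses are those carried by the lifted vertices on the curve. This proves (b). It also shows that the lift does not close up, which completes (a).

For (c), it suffices to show that no face of $Y_\tau$ is incident with a vertex on $J_\sigma$, since all other points of $J_\sigma$ touch only faces of $Y_\sigma$. Let $u_1\to u_2$ be a lifted strong link of the cycle, and let $u$ be a face over $Y_\tau$ at its lifted vertex. If $p(u)=p(u_2)$, then $u_1\to u$ is a strong link. If $p(u)=p(u_1)$, then $p^+(u)=p^+(u_1)$ by \eqref{eq:star}, so $u\to u_2$ is a strong link. A link that starts over the faces of an atom also ends over them. Hence $\tau=\sigma$ in both cases.
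\end{proof}

The degree of $q$ enters only in the next step.

\begin{proposition}\label{prop:few}
There are at most $\rho=(2d+2)(3g+4k)$ atoms. Consequently, $p=p_0[Z]$ for a set $Z$ of at most $\rho$ literals.
\end{proposition}
\begin{proof}
Suppose that there are more than $\rho$ atoms. Their curves are pairwise disjoint by Lemma \ref{lem:ring}(c). By (T3), some $2d+3$ of them lie parallel in an annulus, say $J_0,\ldots,J_{2d+2}$ in this order. For $j=0,\ldots,d$, let $\Omega_j$ be the open annulus between $J_{2j}$ and $J_{2j+2}$, and let $\sigma_j$ be the atom of $J_{2j+1}$. The connected set $S_{\sigma_j}$ meets $\Omega_j$ and avoids its boundary, so $S_{\sigma_j}\subseteq\Omega_j$.

For $I\subseteq\{0,\ldots,d\}$, let $p_I$ be the solution obtained from $p$ by switching all $\sigma_j$ with $j\in I$. No face that touches a curve $J_{2j}$ changes its value. So parts (a) and (b) of Lemma \ref{lem:ring} hold for these curves with $p_I$ in place of $p$. In particular, $G(p_I)$ splits into $d+2$ parts: the arcs with interior in $\Omega_j$, for each $j$, and the remaining arcs. The part in $\Omega_j$ depends only on whether $j\in I$, and the remaining part does not depend on $I$.

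We claim that each directed cycle $C$ of $G(p_I)$ lies in one part. Otherwise $C$ passes from one side of some $J_{2j}$ to the other at a vertex $v$. Lift $C$ and $J_{2j}$ through a common lift of $v$. All lifted arcs of $C$ carry the same edge $\varepsilon$, so the lift of $C$ is closed, as in Lemma \ref{lem:pot}. The lift of $J_{2j}$ separates the plane by (T2). Hence the two lifts meet in a second lifted vertex. Both vertices carry $\varepsilon$, contrary to Lemma \ref{lem:ring}(b). This proves the claim.

In each version of each part, delete directed cycles until none is left, making these choices once for all $I$. Let $x_I$ be what remains of $G(p_I)$. It is acyclic by the claim, so it is a linkage by Lemma \ref{lem:pot}(a). By construction, there are vectors $z_0,\ldots,z_d$ with
\[
x_I=x_\emptyset+\sum_{j\in I}z_j\qquad\text{for all }I.
\]
Differences of order $d+1$ annihilate polynomials of degree at most $d$. Therefore
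\[
\sum_I(-1)^{|I|}q(p_I)=\sum_I(-1)^{|I|}q(x_I)=0.
\]
By the choice of $p$, the term for $I=\emptyset$ is non-zero and all other terms vanish. This contradiction proves the bound.

Choose one variable from each atom, and let $Z$ consist of the literals of these variables that are true in $p$. The variables in which $p_0[Z]$ differs from $p$ form a switchable set that contains no atom. This set is empty, so $p=p_0[Z]$.
\end{proof}

\section{The linearization problem on $\mathcal G(g,h)$}\label{sec:main}

We first combine the results of Section \ref{sec:surface} into a construction of test sets for linkages, see Algorithm \ref{alg}. Then we pass to $s$-$t$ paths in the class $\mathcal G(g,h)$. The case $d=0$ of the next proposition is Schrijver's theorem \cite{schrijver94,schrijver12} that a linkage can be found in polynomial time if one exists.

\begin{algorithm}[H]
\caption{A test set for the linkages of a digraph of genus at most $g$}\label{alg}
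\begin{algorithmic}[1]
\State \textbf{Input:} A digraph $G$ of genus at most $g$, a list $\mathcal T$ of $k$ terminal pairs, and $d\ge-1$.
\State \textbf{Output:} A $d$-test set $U$ for the linkages.
\Procedure{TestSet}{$G,\mathcal T,d$}
\If{$d=-1$} \Return $\emptyset$ \EndIf
\State enforce assumptions (i)--(iii), and set $U\leftarrow\emptyset$
\For{each exchange $(L,R)$, from $a$ to $b$, and each $i\in\{1,\ldots,k\}$}
\State $G'\leftarrow G$ without the arcs and inner vertices of $L$ and $R$
\State $\mathcal T'\leftarrow\mathcal T$ with $(s_i,t_i)$ replaced by $(s_i,a)$ and $(b,t_i)$
\State add $y+L$ and $y+R$ to $U$ for each $y$ in \Call{TestSet}{$G',\mathcal T',d-1$}
\EndFor
\For{each satisfiable formula from Proposition \ref{prop:list}}
\State compute a solution $p_0$
\For{each set $Z$ of at most $(2d+2)(3g+4k)$ literals for which $p_0[Z]$ is defined}
\State map $p_0[Z]$ to a set of arcs, and delete directed cycles until none is left
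\State add the result to $U$ if it is a linkage
\EndFor
\EndFor
\State \Return $U$, with the arcs added for (i) and (ii) removed
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:link}
For fixed $d$, $g$ and $k$, Algorithm \ref{alg} computes a $d$-test set for the linkages in polynomial time.
\end{proposition}
\begin{proof}
We use induction on $d$, the case $d=-1$ being trivial. The linkages of $(G',\mathcal T')$ are exactly the vectors $y$ for which $y+L$ and $y+R$ are linkages with $L$ and $R$ on the $i$th path. So $U$ consists of linkages. Let $q$ be a polynomial of degree at most $d$ that vanishes on $U$.

For each exchange, $q(y+L)-q(y+R)$ is a polynomial of degree at most $d-1$ in $y$. It vanishes on the output of the recursive call, and hence on all linkages of $(G',\mathcal T')$. Thus $q$ is exchange invariant.

Suppose that $q(\bar x)\ne0$ for some linkage $\bar x$. By Proposition \ref{prop:list}, the algorithm examines a formula for $\bar x$. By Proposition \ref{prop:few}, whichever solution $p_0$ it picks, it then examines a set $Z$ with $q(p_0[Z])\neq0$. By Lemma \ref{lem:pot}, it adds a linkage of non-zero cost to $U$, a contradiction.

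The recursion has depth $d+1$. Each level adds one terminal pair and enlarges the digraph by at most a constant factor. Each call makes polynomially many recursive calls. Its other work is polynomial, because $|Z|$ is bounded and formulas with two literals per clause can be solved in polynomial time \cite{eis}.
\end{proof}

Our main theorem follows.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $g,h\ge0$. Given $G\in\mathcal G(g,h)$ and vertices $s,t$, one can compute in deterministic polynomial time a set $U$ of at most $\binom{m+d}{d}$ $s$-$t$ paths with the following property. For every cost $q$ of order $d$, a vector $c$ is a linearization vector of $q$ if and only if
\begin{equation}\label{eq:system}
c^\T x=q(x)\qquad\text{for all }x\in U.
\end{equation}
In particular, the linearization problem of order $d$ on $\mathcal G(g,h)$ can be solved in polynomial time, with or without the requirement $c\ge0$.
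\end{theorem}
\begin{proof}
It suffices to compute a $d$-test set $U$ for $\mathcal P$ of the stated size. Then \eqref{eq:system} is solved by Gaussian elimination, or by linear programming if $c\ge0$ is required.

Let $C$ be a strongly connected component. For $w,v\in C$, let $K_{wv}$ be the set of $w$-$v$ paths in $C$. By trying all subsets and testing the genus \cite{mohar}, find a set $V_0$ of at most $h$ vertices such that $C-V_0$ has genus at most $g$. The \emph{outline} of a path is obtained by replacing each maximal subpath in $C-V_0$ by its pair of ends. It is a sequence of at most $2h$ arcs and at most $h+1$ pairs, so the possible outlines can be listed in polynomial time. The paths with a given outline are obtained by adding its arcs to the linkages of its pairs in $C-V_0$. If there are no pairs, the outline is itself the path. Proposition \ref{prop:link} and Lemma \ref{lem:ops} now give a $d$-test set for $K_{wv}$.

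Let $K_v$ be the set of $s$-$v$ paths in $G$. If $v$ is in the component of $s$, then $K_v=K_{sv}$. If $v$ is in another component $C$, then
\[
K_v=\bigcup_{e=(u,w)\in A:\ u\notin C,\ w\in C}\big(K_u+\{\chi_e\}+K_{wv}\big),
\]
where $\chi_e$ is the unit vector of $e$. Indeed, a path enters $C$ only once, and no $s$-$u$ path meets $C$ when $u\notin C$ has an arc into $C$.

Process the components in topological order. For each vertex $v$, form a $d$-test set for $K_v$ by Lemma \ref{lem:ops}(a) and (b), and shorten it at once by Lemma \ref{lem:ops}(c). All sets that occur have polynomial size, and $K_t=\mathcal P$.
\end{proof}

If $q$ has no linearization vector, then at most $m+1$ of the equations \eqref{eq:system} are already inconsistent. The algorithm can return the corresponding paths as a certificate. Since $U$ does not depend on $q$, it also describes all linearizable costs.

\begin{proposition}\label{prop:basis}
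For fixed $d\ge1$, $g$, $h$ and for $G\in\mathcal G(g,h)$, one can compute in polynomial time a basis of the space of pairs $(q,c)$ in which $q$ is a cost of order $d$ and $c$ is a linearization vector of $q$. The same holds for the space of linearizable costs.
\end{proposition}
\begin{proof}
The equations \eqref{eq:system} form a homogeneous linear system of polynomial size in $c$ and the coefficients of $q$. Compute its null space, and project it onto the coefficients of $q$.
\end{proof}

\section{The LBB$^*$ bound}\label{sec:lbb}

Here we return to quadratic costs and apply the above to the bounds of \cite{hs}.

Let $Bx=b$ be the flow conservation equations for an $s$-$t$ flow of value one, and let
\[
\mathcal F=\{(x,X)\;|\;X=X^\T,\ Bx=b,\ BX=bx^\T,\ \diag(X)=x,\ X\ge0\}.
\]
The minimum of $\langle Q,X\rangle$ over $\mathcal F$ is denoted by $v_{RLT_1'}$. On DAGs it equals both the first level RLT bound $v_{RLT_1}$ and the linearization-based bound $v_{LBB'}$, see \cite{hs}. The bound $v_{LBB^*}$ is obtained by adding the constraints
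\begin{equation}\label{eq:lbb}
\langle Q_i,X\rangle=c_i^\T x,
\end{equation}
where the matrices $Q_i$ span the linearizable matrices and the $c_i$ are their linearization vectors.

By Proposition \ref{prop:basis}, applied to the entries of the cost matrix, $v_{LBB^*}$ can be computed in polynomial time on $\mathcal G(g,h)$. It can be strictly larger than $v_{RLT_1}$ on this class, since the five-vertex example in \cite{hs} belongs to $\mathcal G(0,0)$. The next result shows that such a gain requires directed cycles. A related link between linearizability and the RLT is known for the quadratic assignment problem, see Waddell and Adams \cite{wa}.

\begin{proposition}\label{prop:dag}
For every QSPP instance on a DAG, $v_{LBB^*}=v_{RLT_1}$.
\end{proposition}
\begin{proof}
We show that every $(x,X)\in\mathcal F$ satisfies \eqref{eq:lbb}. Put $M=\frac12(Q_i+Q_i^\T)-\Diag(c_i)$. Then $y^\T My=0$ for all $y\in\mathcal P$, and we must prove $\langle M,X\rangle=0$.

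Column $e$ of $X$ is a non-negative $s$-$t$ flow of value $x_e$, so it decomposes into $s$-$t$ paths. We may therefore assume that every vertex lies on an $s$-$t$ path. Since $X_{ee}=x_e$, all paths in the decomposition use $e=(u,v)$. Hence the column equals $X_e^-+x_e\chi_e+X_e^+$, where $X_e^-$ is an $s$-$u$ flow and $X_e^+$ is a $v$-$t$ flow, both of value $x_e$. As $X$ is symmetric and $G$ is acyclic, $(X_e^-)_f=(X_f^+)_e$ for all arcs $e,f$.

For each vertex $v$, fix a $v$-$t$ path $\pi_v$ and put $\varphi(v)=\pi_v^\T M\pi_v$. Then $\varphi(s)=\varphi(t)=0$. For $e=(u,v)$, let $z_e=\chi_e+\pi_v-\pi_u$. If $y$ is an $s$-$u$ path, then $y+\chi_e+\pi_v$ and $y+\pi_u$ lie in $\mathcal P$. Subtracting their costs, as in \cite{cela25}, gives
\[
2y^\T Mz_e+M_{ee}+2\chi_e^\T M\pi_v+\varphi(v)-\varphi(u)=0.
\]
Sum these equations with the weights of a path decomposition of $X_e^-$, and then over all $e$. The terms with $\varphi$ add up to $\varphi(t)-\varphi(s)=0$, and we get
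\begin{equation}\label{eq:sum}
2\sum_e(X_e^-)^\T Mz_e+\sum_ex_eM_{ee}+2\sum_{e=(u,v)}x_e\chi_e^\T M\pi_v=0.
\end{equation}
For $f=(u,v)$, flow conservation gives $\sum_e(X_f^+)_ez_e=X_f^+-x_f\pi_v$. Therefore
\[
\sum_e(X_e^-)^\T Mz_e=\sum_{f=(u,v)}\chi_f^\T M(X_f^+-x_f\pi_v).
\]
So \eqref{eq:sum} reduces to $2\sum_f\chi_f^\T MX_f^++\sum_ex_eM_{ee}=0$, whose left-hand side is $\langle M,X\rangle$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Theorem \ref{thm:main} solves the linearization problem of every fixed order on digraphs whose strongly connected components have bounded genus, up to a bounded number of vertices each. This extends the polynomial-time results of \cite{hs,cela25} from DAGs to a class that also contains all planar digraphs. Proposition \ref{prop:basis} makes the bound $v_{LBB^*}$ computable on this class. By Proposition \ref{prop:dag}, digraphs with cycles are the only ones on which it can improve on the first level RLT bound.

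The exponent of our running time depends on $d$, $g$ and $h$, and we have not tried to optimize it. It remains open whether the quadratic case on planar digraphs has an algorithm close to the ${\mathcal O}(m^2)$ bound for DAGs. Another question is whether Theorem \ref{thm:main} extends to components from an arbitrary proper minor-closed class.

\end{document}
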